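# Stack Graph Neural Networks Greedily: A Statistical-Query Dichotomy for Markov Labels with at Least Four Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stacked graph neural network trains simple modules one at a time, and it is unclear how much this loses against end-to-end training. We answer this question up to polynomial factors, in the worst case over a class of graphs. The labels follow a pairwise conditional random field with categorical features and a fixed number $q$ of classes, and each independent training example carries the label of one node. If the blocks (biconnected components) of the graphs have bounded size, a forward-only stack of least-squares modules approaches the Bayes risk in polynomial time under every feature distribution, and its training errors do not accumulate. If the blocks are unbounded, and either $q\ge4$ or the degrees are bounded, no statistical-query learner is efficient. This covers end-to-end gradient descent on any architecture with a node-wise loss and gradients of inverse-polynomial accuracy. Finally, a loss on $w+1$ labels at once makes the forward-only stack efficient on all graphs of fixed treewidth $w$.

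## 1 Introduction

Deep graph neural networks (GNNs) are expensive to train because a prediction depends on a neighborhood that grows with the depth. Decoupled methods [1], [2] avoid this cost. They split the network into shallow modules, precompute the graph operation of each module, and fit its weights by ordinary stochastic gradient descent (SGD).

Zhang, Zhu and Li [1] call the resulting model a stacked GNN (SGNN). For linear modules that reconstruct the graph, they give conditions under which a module need not increase the error. The supervised case remains open in their work. They suspect that stacked models are limited by the lack of feedback from later modules, and they ask which loss the middle modules should use.

We study both questions for labels drawn from a conditional random field [3], the classical model of collective classification. The Bayes prediction at a node can depend nonlinearly on features arbitrarily far away, so depth is needed. The usual GNN loss involves one label at a time, and the likelihood of a single label is not concave in the model parameters.

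Our contributions, for a fixed number $q$ of classes and categorical features, are as follows. **(1)** On graphs with bounded blocks, a forward-only SGNN that passes $q$ numbers per node learns the Bayes predictor in polynomial time. With bounded degrees and potentials, its depth and sample size do not depend on the number of nodes. **(2)** On every other graph class, no statistical-query learner [4] using single-node labels is efficient, provided that $q\ge4$ or the degrees are bounded. *Under these conditions, feedback between modules does not make a single additional graph class tractable.* **(3)** A different loss does. With a loss on three labels at once, the forward-only stack is efficient on all graphs of treewidth two, which include the hard graphs behind (2).

## 2 Background

**Greedy Training:** Feeding predictions at neighboring nodes into the next classifier goes back to stacked graphical learning [5] and auto-context [6]. Our network is of this kind. You et al. [2] show that layer-wise training preserves the power to distinguish graphs when that power is itself the objective. Oono and Suzuki [7] analyze boosted GNNs under an assumed weak-learning condition. Layer-wise training provably matches Bayes approximate message passing for Gaussian designs and product priors [8], and it learns labels arranged in a hierarchy [9]. Chains of regressions compete with the best linear predictor [10]. *Our upper bound assumes no feature distribution, no hierarchy and no weak-learning condition, and its benchmark is the Bayes risk.*

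**Graphical Models:** Message passing can represent locally optimal classifiers on sparse block models [11]. For a known model, the cost of exact inference is governed by treewidth [12], [13]. With fully labeled graphs, maximum likelihood is a convex problem. *We show that learning from single labels is governed by block size instead.*

**Connections to Existing Techniques:** A regression makes progress whenever a test function correlates with its residual; this is the principle of boosting and multicalibration [14]. Related arguments show that agreement implies optimal inference for conditionally independent signals [15]. Our test function comes from the mean parametrization of exponential families [12], which Welling and Teh [16] used to express the Bethe free energy through node marginals. The lower bound follows the Fourier method of [17]. Parities were embedded in hidden Markov models in [18]. Our cycle construction uses the single-loop correction to belief propagation [19], [20]. Our second construction uses the threshold degree of two intersecting majorities [21], [22], and the idea of turning a dual polynomial into a hard distribution [23].

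## 3 Proposed Method

We address two questions.

- **Q1:** *On which graphs can a forward-only stack learn the Bayes predictor efficiently?*
- **Q2:** *On the remaining graphs, is the missing ingredient feedback or a better loss?*

This section defines the model and the network. Section 4 answers both questions.

### 3.1 Preliminary

Let $G$ be a simple graph on $n$ nodes with features $x\in[d]^n$. The pair $(G,x)$ has an arbitrary distribution. In a *Markov model*, the labels $y\in[q]^n$ have conditional law

$$
P(y\mid G,x)\propto\exp\Big(\sum_v\alpha(x_v,y_v)+\sum_{uv\in E(G)}\beta(x_u,y_u;x_v,y_v)\Big).
$$

The tables $\alpha$ and $\beta$ are unknown, and $\beta$ is symmetric in its two pairs of arguments. All entries are bounded in absolute value by a known $B\ge1$. Features may contain node names, so the potentials may differ from edge to edge.

An *example* is $(G,x,v,y_v)$, where $v$ is a uniform node. Examples are independent. The Bayes predictor is $m_v=P(y_v=\cdot\mid G,x)$. A predictor $H=(h_v)$, which is a function of $(G,x)$, has excess squared risk

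$$
\mathcal E(H)=\mathbb E\|h_v-m_v\|^2 ,
$$

where $\|\cdot\|$ is the Euclidean norm. A *block* of a graph is a bridge or a maximal 2-connected subgraph. Its size is its number of nodes, so the blocks of a forest have size two.

A *statistical query* (SQ) is a function of an example with values in $[-1,1]$. An oracle of tolerance $\tau$ may answer with any number within $\tau$ of its expectation. An SQ learner makes adaptive queries, and it may use randomness and unlimited computation.

Call a loss *node-wise* if each of its terms involves at most one label. A bounded gradient coordinate of such a loss is, after scaling, a statistical query. The model therefore covers end-to-end gradient descent and the backward training of [1], when their gradients are known up to tolerance $\tau$. It does not cover algorithms that exploit individual examples at high precision [24].

### 3.2 Stacked Graph Neural Networks

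#### 3.2.1 A Separable Module

Fix integers $b\ge2$ and $N\ge1$. Given a probability vector $h\in\mathbb R^q$, choose by a fixed rule nonnegative integers $a_i$ with sum $N$ and $|a_i-Nh_i|<1$. Put $\bar h=(\mathbf 1+a)/(N+q)$. Then

$$
\|\bar h-h\|_1\le\gamma:=3q/N,\qquad \min_i\bar h(i)\ge 1/(N+q). \tag{1}
$$

Given the current predictions $H$, color each node $u$ by $(x_u,\bar h_u)$. Consider the sets $S\ni v$ of at most $b$ nodes that induce a connected subgraph. The *type* of $(S,v)$ is the isomorphism class of the colored graph $G[S]$ rooted at $v$. Let $\Phi_v\in\mathbb N^p$ count the sets of each type, where

$$
p\le 2^{b^2}d^b(N+1)^{qb}.
$$

The module is

$$
h_v\ \longmapsto\ \Pi\big(h_v+W^{\top}\Phi_v\big),\qquad W\in[-1,1]^{p\times q}, \tag{2}
$$

where $\Pi$ is the Euclidean projection onto the probability simplex. Since $\Phi$ does not depend on $W$, the module is separable in the sense of [1]. For $b=2$ it is a message-passing layer with sum aggregation.

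#### 3.2.2 Forward Training

Every module uses the supervised loss

$$
\mathcal L_{FT}(W)=\mathbb E\|h_v+W^\top\Phi_v-e_{y_v}\|^2,
$$

where $e_i$ is the $i$-th unit vector.

> **Algorithm 1: Forward-only SGNN with $L$ modules**
>
> Let $H^0$ be uniform at every node. For $t=1,\dots,L$:
> 1. Compute $\Phi$ from $G$, $x$ and $H^{t-1}$.
> 2. Approximately minimize $\mathcal L_{FT}$ over $[-1,1]^{p\times q}$.
> 3. Freeze the weights and define $H^t$ by (2).
>
> Output $H^L$.

### 3.3 Complexity

Let $D$ bound $\|\Phi_v\|_1$. We can always take $D=n^b$. If the degrees are at most $\Delta$, we can take $D=(\Delta+1)^{b^2}$.

The loss is convex. Its gradient on one example is $2\Phi_v(h_v+W^\top\Phi_v-e_{y_v})^\top$. This matrix has entries of size at most $4D^2$ and Frobenius norm at most $4\sqrt qD^2$. Every feasible $W$ has Frobenius norm at most $\sqrt{pq}$. By the standard bound for averaged projected SGD [25], expected suboptimality $\eta$ is reached with

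$$
T=\lceil16pq^2D^4/\eta^2\rceil \tag{3}
$$

fresh examples.

Alternatively, $pq$ statistical queries give the full gradient with entrywise error $4D^2\tau$. For $\tau\le p^{-1/2}$, the same analysis bounds the suboptimality after $T$ steps by

$$
8qD^2\sqrt{p/T}+8pqD^2\tau. \tag{4}
$$

The second term bounds the inner product of the gradient error with a difference of two feasible points. Running times below count arithmetic operations.

## 4 Theoretical Analysis

The upper bound restricts only the edges that actually couple labels.

**Definition 4.1.** The *interaction graph* $G_x$ is the spanning subgraph of $G$ formed by the edges $uv$ for which $\beta(x_u,\cdot\,;x_v,\cdot)$ is not identically zero.

**Assumption 4.1.** Almost surely, every block of $G_x$ has at most $b$ nodes.

The assumption holds whenever the blocks of $G$ have at most $b$ nodes. The learner is not told $G_x$.

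**Theorem 4.1.** *Fix $q,b\ge2$, and let $\varepsilon\in(0,1)$. There are $N$, $L_0$ and $1/\eta$, polynomial in $(n,B,1/\varepsilon)$, such that the following holds for every Markov model satisfying Assumption 4.1. If each module of Algorithm 1 has expected suboptimality at most $\eta$, then*

$$
\mathbb E\,\mathcal E(H^L)\le\varepsilon\qquad\text{for every }L\ge L_0 .
$$

*Training $L_0$ modules takes $d^b\operatorname{poly}(n,B,1/\varepsilon)$ examples and polynomial time. It can also be done in polynomial time from statistical queries of inverse-polynomial tolerance.*

*If the degrees of $G$ are at most $\Delta$, one can take $L_0\le C\varepsilon^{-C}$ and $Cd^b\varepsilon^{-C}$ examples, where $C=C(q,b,\Delta,B)$ does not depend on $n$.*

The accuracy $\eta$ does not depend on $L$, so *the errors of the modules do not accumulate*. The next theorem applies to every architecture.

**Theorem 4.2.** *For every $k\ge3$ there is an integer $t_k$ with the following property. Let $G$ be a fixed graph such that*

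- *(a) $q\ge2$ and $G$ contains a cycle of length at least $k$, or*
- *(b) $q\ge4$ and $G$ contains a subdivision of $K_{2,t_k}$.*

*There are $c,C,\varepsilon_0>0$, depending only on $(G,k,q)$, such that the following holds for all large $\ell$, with $d=n2^\ell$ and $B=C\ell$. Suppose an SQ learner makes $J$ queries of tolerance $\tau$ and reaches $\mathcal E\le\varepsilon_0$ with probability at least $2/3$, for every Markov model on $G$ and every valid oracle. Then*

$$
J/\tau^2\ge c\,d^k .
$$

Together, the two theorems answer Q1.

**Corollary 4.1 (Dichotomy).** *Fix $q\ge2$ and a class $\mathcal G$ of graphs. Suppose that $q\ge4$ or that $\mathcal G$ has bounded degree. The following are equivalent, where "polynomial" refers to $(n,d,B,1/\varepsilon)$.*

1. *The blocks of the graphs in $\mathcal G$ have bounded size.*
2. *For some fixed $b$, Algorithm 1 learns every Markov model on $\mathcal G$ to excess risk $\varepsilon$ in polynomial time, from gradients of inverse-polynomial tolerance.*
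3. *Some SQ learner learns every Markov model on $\mathcal G$ to excess risk $\varepsilon$ with probability $2/3$, from polynomially many queries of inverse-polynomial tolerance.*

To answer Q2, we change the loss. We run Algorithm 1 on a tree decomposition of $G$, and each module predicts the joint label of every bag.

**Theorem 4.3.** *Fix $q$ and $w$. Suppose that $G$ has treewidth at most $w$ and $n>w$ nodes, and that each example reveals the $w+1$ labels in a uniform bag of a tree decomposition computed by the learner. Then Algorithm 1, run on that tree with $b=2$, learns every Markov model to expected excess risk $\varepsilon$ in time polynomial in $(n,d,B,1/\varepsilon)$. The same holds with statistical queries of inverse-polynomial tolerance on these examples.*

Cycles and subdivisions of $K_{2,t}$ have treewidth two. *On the class of cycles, forward training with a three-label loss is therefore efficient, while no SQ method with a node-wise loss is, however it uses feedback.* All proofs are in Section 6.

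## 5 Conclusion and Future Works

For Markov labels with node-wise supervision, and with $q\ge4$ or bounded degree, greedy forward training is efficient on exactly the graph classes where any SQ learner is. Supervising several labels jointly enlarges this family to bounded treewidth.

Several questions remain. We have not settled the dichotomy for $q\in\{2,3\}$ with unbounded degree, where the graphs $K_{2,t}$ are the first open case. The exponents in Theorem 4.1 grow with $q$ and $b$, and the model must be well specified. The lower bound is a worst-case statement, so feedback may still help on particular distributions, or by polynomial factors. We also do not treat transductive learning from a single labeled graph.

## 6 Proofs

### 6.1 Lemmas for Proofs

The map from node potentials to marginals has long range. The upper bound rests on the fact that its inverse is local when blocks are small. A single module can therefore compare the true node potentials with those that would explain the current predictions.

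**Lemma 6.1.** *Let $S$ be a finite graph with edge potentials $\beta_e$ bounded by $B$, and let $h_u$, $u\in S$, be strictly positive probability vectors. There are vectors $\nu^S_u\in\mathbb R^q$ such that*

$$
Q_S(y)\propto\exp\Big(\sum_{u}(\log h_u-\nu_u^S)(y_u)+\sum_e\beta_e(y_e)\Big)
$$

*has marginals $h_u$. They are unique under the normalization $\max\nu_u^S+\min\nu_u^S=0$, and then $\|\nu^S_u\|_\infty\le B\deg_S(u)$.*

*Proof.* Maximize the entropy of $Q$ plus $\mathbb E_Q\sum_e\beta_e$ over distributions with marginals $h_u$. The product distribution is feasible and has full support. Since $-t\log t$ has infinite slope at zero, the maximizer also has full support. Lagrange multipliers then give $Q\propto\exp(\sum_u\lambda_u(y_u)+\sum_e\beta_e)$.

If two distributions of this form have the same marginals, their symmetrized Kullback–Leibler divergence is zero. They are therefore equal, and each $\lambda_u$ is determined up to an additive constant.

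Finally,

$$
h_u(i)=e^{\lambda_u(i)}\sum_{y_{S\setminus u}}c(y_{S\setminus u})\exp\Big(\sum_{u'\sim u}\beta_{uu'}(i,y_{u'})\Big),
$$

where $c>0$ does not depend on $i$. So the entries of $\log h_u-\lambda_u$ differ by at most $2B\deg_S(u)$. Centering this vector gives $\nu_u^S$. ∎

**Lemma 6.2.** *Let $A=2^{b^2}B+\log(N+q)$. There is a matrix $W_*\in[-A,A]^{p\times q}$, independent of $(G,x)$ and $H$, with the following property. Whenever the blocks of $G_x$ have at most $b$ nodes, there is a distribution $Q$ on $[q]^n$ with marginals $\bar h_v$ such that, for $P=P(\cdot\mid G,x)$,*

$$
\sum_v\langle m_v-\bar h_v,\ W_*^\top\Phi_v\rangle=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P). \tag{5}
$$

*Proof.* Choose a root in each component of $G_x$. For a block $K$, let $o_K$ be its node closest to the root. The sets $K\setminus o_K$ partition the non-root nodes.

Apply Lemma 6.1 to each block with marginals $\bar h_u$, and define

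$$
Q(y)=\prod_{\text{roots }u}\bar h_u(y_u)\prod_K\frac{Q_K(y_K)}{\bar h_{o_K}(y_{o_K})}.
$$

Sampling outward from the roots shows that $Q$ is a distribution with block marginals $Q_K$, and hence with node marginals $\bar h_v$. Each edge of $G_x$ lies in exactly one block, so the edge potentials cancel in $P/Q$. This leaves

$$
\log\frac{P(y)}{Q(y)}=\sum_vg_v(y_v)+\text{const},\qquad g_v=\alpha(x_v,\cdot)-\log\bar h_v+\sum_{K\ni v}\nu_v^K .
$$

Subtracting the expectation under $Q$ from that under $P$ gives (5) with $g_v$ in place of $W_*^\top\Phi_v$.

It remains to write $g_v$ as a sum over types. Call $S$ *tight* if $G_x[S]$ is an edge or is 2-connected. For tight $S\ni v$, apply Lemma 6.1 to $G_x[S]$ and define recursively

$$
\omega(S,v)=\nu_v^S-\sum_{\substack{S'\subsetneq S,\ v\in S'\\ S'\text{ tight}}}\omega(S',v).
$$

The type of $(S,v)$ determines whether $S$ is tight. By uniqueness in Lemma 6.1, it also determines $\omega(S,v)$. Every tight set lies in exactly one block, and blocks are tight. Therefore

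$$
\sum_{S\ni v\text{ tight}}\omega(S,v)=\sum_{K\ni v}\nu^K_v .
$$

Let the row of $W_*$ be $\alpha(x_v,\cdot)-\log\bar h_v$ for a singleton type, $\omega(S,v)$ for a tight type, and zero otherwise. Then $W_*^\top\Phi_v=g_v$.

The singleton rows are bounded by $B+\log(N+q)$, by (1). The rows with $|S|=2$ are bounded by $B$. If $a\ge B$ bounds the tight rows with $|S|<j$, those with $|S|=j$ are bounded by $(j-1)B+2^{j-1}a\le2^ja$. So all tight rows are bounded by $2^{b^2}B$. ∎

**Lemma 6.3.** *The distributions in Lemma 6.2 satisfy*

$$
\frac1n\sum_v\|m_v-\bar h_v\|^2\le\frac{\Lambda}{n}\mathrm{KL}(P\|Q)+\frac\varepsilon4 \tag{6}
$$

*with $\Lambda=n$. If the degrees are at most $\Delta$, where $\Delta\ge1$, then (6) also holds with $\Lambda=be^{2bB}(\Delta b)^R$ and $R=\lceil e^{2bB}\log(8/\varepsilon)\rceil$.*

*Proof.* Let $\delta_v$ be the total variation distance between $m_v$ and $\bar h_v$. Then $\|m_v-\bar h_v\|^2\le2\delta_v^2$. Pinsker's inequality gives $2\delta_v^2\le\mathrm{KL}(P\|Q)$, which proves the first claim.

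For the second claim, note that both $P$ and $Q$ factor into root marginals and the conditional laws of $y_{K\setminus o_K}$ given $y_{o_K}$. By the chain rule, $\mathrm{KL}(P\|Q)$ is a sum of one nonnegative term per root and one per block. For a root $v$, let $\kappa_v$ be its term. For $v\in K\setminus o_K$, let $\kappa_v$ be the term of $K$, and call $o_K$ the parent of $v$. Then $\sum_v\kappa_v\le b\,\mathrm{KL}(P\|Q)$.

Under $Q$, the conditional weight of $y_{K\setminus o_K}$ is a factor independent of $y_{o_K}$ times a factor in $[e^{-bB},e^{bB}]$. All these conditional laws thus share a component of mass $e^{-2bB}$. The corresponding kernel contracts total variation by $\rho=1-e^{-2bB}$.

The triangle, Pinsker and Jensen inequalities now give $\delta_v\le\sqrt{\kappa_v/2}+\rho\,\delta_{o_K}$. By convexity of the square,

$$
2\delta_v^2\le\frac{\kappa_v}{1-\rho}+\rho\cdot2\delta_{o_K}^2 .
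$$

At a root, $2\delta_v^2\le\kappa_v$.

Iterate this inequality $R$ times, or until a root is reached, and sum over $v$. A node has at most $\Delta b$ children, so each $\kappa_u$ appears at most $(\Delta b)^R$ times. The remainder is at most $2\rho^R\le\varepsilon/4$ per node. ∎

For the lower bound, call a function on $\{\pm1\}^r$ *$k$-hidden* if all its Fourier coefficients of degree less than $k$ vanish.

**Lemma 6.4.** *Fix $G$, distinct nodes $u_1,\dots,u_r$, and probability vectors $m_v^0$ and $m_v^0+\sigma_v(z)$ for $z\in\{\pm1\}^r$. Let $\mu:\{\pm1\}^r\to[0,2]$. Suppose that:*

- *(i) The function $\mu-1$ and all coordinates of all $\mu\sigma_v$ are $k$-hidden, and some $\mu\sigma_v$ is nonzero.*
- *(ii) For each $\delta\in(0,1)$ there are pairwise Markov fields $P_z$ on $G$, with potentials of size $O(\log(2/\delta))$, whose marginals are within $\ell_1$ distance $\delta$ of $m_v^0+\sigma_v(z)$. The bit $z_i$ affects only the potentials of edges at $u_i$.*

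*Then the conclusion of Theorem 4.2 holds for $G$.*

*Proof.* Implied constants do not depend on $\ell$. Take $\delta=2^{-k\ell}$, and draw a secret $s=(s_1,\dots,s_r)$ of independent uniform nonzero vectors in $\mathbb F_2^\ell$.

Give $u_i$ the feature $(u_i,\xi_i)$, where $\xi_i\in\mathbb F_2^\ell$. Give every other node $v$ the feature $(v,0)$. Put $z_i=(-1)^{\langle s_i,\xi_i\rangle}$. Let $\xi$ have density $\mu(z)$ with respect to the uniform distribution, and let $y\sim P_z$. This is a density because uniform $\xi$ makes $z$ uniform and $\mu$ has mean one. By (ii), we obtain a Markov model with $d=n2^\ell$ and $B=O(\ell)$.

Write $\mathbb E_\xi$ for the uniform average. Let $F$ be $k$-hidden with $|F|\le2$, and let $f(\xi)\in[-1,1]$ be independent of $s$. Then

$$
\mathbb E_\xi[F(z)f(\xi)]=\sum_{|I|\ge k}\hat F(I)\hat f(s_I),
$$

where $s_I$ agrees with $s$ on $I$ and is zero elsewhere. Parseval's identity gives $\mathbb E_s\hat f(s_I)^2\le(2^\ell-1)^{-|I|}$. By Cauchy–Schwarz,

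$$
\mathbb E_s\big(\mathbb E_\xi[F(z)f(\xi)]\big)^2\le2^{r+2}(2^\ell-1)^{-k}=O(d^{-k}). \tag{7}
$$

In the *reference distribution*, $\xi$ and $v$ are uniform and $y_v\sim m_v^0$. We have

$$
\mu m_v-m_v^0=(\mu-1)m_v^0+\mu\sigma_v+O(\delta).
$$

By (7), the true and reference expectations of a fixed query differ by $O(d^{-k})$ in mean square over $s$. They differ by more than $\tau$ with probability $O(d^{-k}/\tau^2)$.

Let the oracle return the reference value whenever that is valid, and the true value otherwise. Fix the learner's random bits and run it on reference answers for at most $J$ queries. Its queries and its output $H$ are then independent of $s$. The actual run agrees with this one except with probability $O(Jd^{-k}/\tau^2)$.

We may assume that each $h_v$ lies in the simplex, since projection only lowers $\mathcal E$. Expanding the square and dropping a nonnegative term gives

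$$
\mathcal E(H)\ge\frac1n\sum_v\mathbb E_\xi\big[\mu\|\sigma_v\|^2\big]-\frac2n\sum_v\mathbb E_\xi\langle\mu\sigma_v,h_v-m_v^0\rangle-O(\delta).
$$

The first term is a positive constant independent of $s$ and $\ell$; call it $2\varepsilon_0$. By (7), the second has mean square $O(d^{-k})$. For large $\ell$, the success probability averaged over $s$ and the random bits is therefore $O\big((J/\tau^2+1)d^{-k}\big)$. It can reach $2/3$ only if $J/\tau^2\ge cd^k$. ∎

### 6.2 Proof of Theorem 4.1

Take $\Lambda$ from Lemma 6.3 and $D$ from Section 3.3. Choose $N$ so that $2\gamma+\Lambda\gamma AD\le\varepsilon/4$. Since $A$ is logarithmic in $N$, some $N$ polynomial in $(\Lambda,D,B,1/\varepsilon)$ suffices. Put

$$
\zeta=\frac{\varepsilon}{4\Lambda qA^2D^2},\qquad\theta=\frac{2\zeta}{\Lambda},\qquad\eta=\frac{\theta\varepsilon}8,\qquad L_0=\Big\lceil\frac1\theta\log\frac8\varepsilon\Big\rceil .
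$$

Condition on the first $t-1$ modules. Write $H=H^{t-1}$ and $g_v=W_*^\top\Phi_v$, so that $\|g_v\|_\infty\le AD$. By (1), $\|m_v-h_v\|^2\le\|m_v-\bar h_v\|^2+2\gamma$. Combining this with (5) and (6) gives

$$
\mathbb E\langle m_v-h_v,g_v\rangle\ge\frac{\mathcal E(H)-2\gamma-\varepsilon/4}{\Lambda}-\gamma AD\ge\frac{\mathcal E(H)-\varepsilon/2}{\Lambda}.
$$

The matrix $\zeta W_*$ is feasible because $\zeta A\le1$. It satisfies

$$
\mathbb E\|h_v+\zeta g_v-m_v\|^2\le\mathcal E(H)-\theta\Big(\mathcal E(H)-\frac\varepsilon2\Big)+\zeta^2qA^2D^2=(1-\theta)\mathcal E(H)+\frac58\theta\varepsilon .
$$

Since $\mathbb E[e_{y_v}\mid G,x,v]=m_v$, the loss $\mathcal L_{FT}(W)$ equals $\mathbb E\|h_v+W^\top\Phi_v-m_v\|^2$ plus a constant. The trained weights are in expectation at most $\eta$ worse than $\zeta W_*$. The projection $\Pi$ does not increase the distance to $m_v$. Hence

$$
\mathbb E\,\mathcal E(H^t)\le(1-\theta)\,\mathbb E\,\mathcal E(H^{t-1})+\tfrac34\theta\varepsilon .
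$$

As $\mathcal E(H^0)\le2$, we obtain $\mathbb E\,\mathcal E(H^L)\le2e^{-\theta L}+3\varepsilon/4\le\varepsilon$ for every $L\ge L_0$.

The costs follow from (3) and (4). In general, take $\Lambda=n$ and $D=n^b$. For bounded degree, take the second value of $\Lambda$ and $D=(\Delta+1)^{b^2}$. These do not depend on $n$, and they are polynomial in $1/\varepsilon$ for fixed $(b,\Delta,B)$. ∎

### 6.3 Proof of Theorem 4.2

We verify the hypotheses of Lemma 6.4. Potentials that are not specified are zero.

**Case (a).** Let $\pi$ give mass $1/5$ to label $1$ and spread the rest evenly. Put $\varphi(1)=2$ and $\varphi(i)=-1/2$ for $i\ne1$. Under $\pi$, the function $\varphi$ has mean zero and variance one.

Let $\mathcal C$ be the cycle, and let $u_1,\dots,u_k$ be consecutive nodes on it, so that $r=k$. Put $c_e=z_i/8$ on the edge following $u_i$, and $c_e=1/8$ on the other edges of $\mathcal C$. Define

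$$
P_z(y)\propto\prod_v\pi(y_v)\prod_{uv\in E(\mathcal C)}\big(1+c_{uv}\varphi(y_u)\varphi(y_v)\big).
$$

The edge factors lie in $[1/2,3/2]$, so the potentials are bounded by a constant.

Fix $v\in\mathcal C$. Expand the second product over subsets of edges, and sum out all labels except $y_v$. A nonempty proper subset has a node of degree one other than $v$, so it contributes zero. With $\chi(z)=8^{-|\mathcal C|}\prod_iz_i$, this gives

$$
P_z(y_v=i)=\pi(i)\,\frac{1+\chi(z)\varphi(i)^2}{1+\chi(z)} .
$$

Nodes outside $\mathcal C$ have marginal $\pi$.

Take $m_v^0=\pi$, $\sigma_v=P_z(y_v=\cdot)-\pi$ and $\mu=1+\chi$. On the cycle, $\mu\sigma_v(i)=\chi\,\pi(i)(\varphi(i)^2-1)$. Both $\mu-1$ and these functions are nonzero multiples of a parity of degree $k$. Thus (i) holds, and (ii) holds with no error.

**Case (b).** The threshold degree of a function $f:\{\pm1\}^{r'}\to\{\pm1\}$ is the least degree of a polynomial whose product with $f$ is everywhere positive. We use two facts.

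- The conjunction of two majorities on disjoint sets of $j$ bits has threshold degree $\Omega(\log j)$ [22, Theorem 1.10]. That it is unbounded was shown in [21].
- If $f$ has threshold degree at least $k$, there is a probability mass function $\psi$ such that $\psi f$ is $k$-hidden [22, Theorem 2.2].

*Step 1: the distribution.* Let $z=(z^1,z^2,z^3)$ have parts of lengths $j$, $j$ and $k$, with $j$ odd. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be their coordinate sums. Put $f(z^1,z^2)=1$ if $\Sigma_1,\Sigma_2>0$, and $f=-1$ otherwise. Choose $j$ so that $f$ has threshold degree at least $k$, and take $\psi$ as above. Set $r=2j+k$ and $t_k=r+1$, and define

$$
\sigma(z)=\mathbf 1[\Sigma_3=k]\,f(z^1,z^2),\qquad\mu(z)=1+\big(\psi(z^1,z^2)-1\big)\prod_{i=1}^kz_i^3 .
$$

Then $\mu\in[0,2]$. Every monomial of $\mu-1$ contains all of $z^3$, so $\mu-1$ is $k$-hidden. Also $\mu\sigma=\mathbf 1[\Sigma_3=k]\,\psi f$, which is $k$-hidden and nonzero.

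*Step 2: four affine scores.* For $c\in\mathbb Z_4$ define $S_c(z)$ by

$$
S_0=(j+1)(k-\Sigma_3)-1,\qquad S_1=0,\qquad S_2=-\Sigma_1,\qquad S_3=-\Sigma_2 .
$$

If $\sigma=0$, then $S_0\ge2j+1$, so $0$ is the only maximizing index. If $\sigma=1$, the only maximizer is $1$. If $\sigma=-1$, all maximizers lie in $\{2,3\}$. Put $(p_0,p_1,p_2,p_3)=(\frac12,\frac34,\frac14,\frac14)$. Every maximizer $c$ then satisfies

$$
p_c=\tfrac12+\tfrac14\sigma(z). \tag{8}
$$

The scores are affine with integer coefficients. We can therefore write $S_c(z)=\sum_{i=1}^rL_i(c,z_i)$ with integer-valued $L_i$.

*Step 3: the field.* The subdivision consists of two hubs $a,a'$ joined by internally disjoint paths numbered $0,\dots,r$, each with an interior node. Let $u_i$ be the neighbor of $a'$ on path $i$. Identify four of the labels with $\mathbb Z_4$, and impose the following constraints, each involving one node or one edge.

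- Every label lies in $\mathbb Z_4$.
- Every interior node other than $u_0$ copies its path neighbor on the side of $a$.
- The node $u_0$ has label $0$ if its path neighbor on the side of $a$ has a nonzero label. Otherwise it has label $1$ or $2$.

Let $U_z(y)$ be $\sum_{i=1}^rL_i(y_{a'}-y_{u_i},z_i)$ minus an integer penalty for each violated constraint. Choose the penalty larger than $2\sum_i\max|L_i|$. On the edge $u_0a'$, let $V(y)$ equal $p_{y_{a'}}$ if $y_{u_0}=1$, equal $1-p_{y_{a'}}$ if $y_{u_0}=2$, and equal $1$ otherwise. When an argument lies outside $\mathbb Z_4$, take $L_i=0$ and $V=1$. Define

$$
P_z(y)\propto V(y)\,e^{\Theta U_z(y)} .
$$

This is a pairwise field in which $z_i$ affects only the edge $u_ia'$. Since $U_z$ is integer-valued and $V\in[1/4,1]$, it is within total variation $4q^ne^{-\Theta}$ of its restriction to the maximizers of $U_z$.

*Step 4: the marginals.* The maximizers are exactly the labelings that satisfy all constraints and for which $c=y_{a'}-y_a$ maximizes $S_c(z)$. For each such pair $(y_a,c)$, the values of $V$ over the allowed labels of $u_0$ sum to one. In the restricted law, $y_a$ is therefore uniform on $\mathbb Z_4$ and independent of $c$.

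It follows that every node other than $u_0$ is uniform on $\mathbb Z_4$. By (8), the marginal of $u_0$ on $\mathbb Z_4$ is

$$
\big(\tfrac34,\tfrac18,\tfrac18,0\big)+\tfrac{\sigma(z)}{16}\,(0,1,-1,0).
$$

Step 1 now gives (i), and taking $\Theta=O(\log(2/\delta))$ gives (ii). ∎

### 6.4 Proof of Corollary 4.1

Theorem 4.1 shows that statement 1 implies statement 2, which clearly implies statement 3.

Suppose that statement 3 holds and the blocks are unbounded. For every $t$, each sufficiently large 2-connected graph contains a cycle of length at least $t$ or a subdivision of $K_{2,t}$ [26, Proposition 9.4.2]. If the degrees are bounded, the second alternative is impossible for large $t$. So for every $k$, Theorem 4.2 applies to some $G\in\mathcal G$.

Let a polynomial of degree $\kappa$ bound both $J$ and $1/\tau$, and take $k>3\kappa+1$. Fix the corresponding $G$ and $\varepsilon_0$. As $d\to\infty$ with $B=O(\log d)$, we have $J/\tau^2=O(d^{3\kappa+1})$. This contradicts Theorem 4.2. ∎

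### 6.5 Proof of Theorem 4.3

For fixed $w$, one can compute in polynomial time a tree decomposition with $n-w$ bags of exactly $w+1$ nodes [27]. Root it and order each bag. Regard the bags as nodes with labels in $[q]^{w+1}$.

The feature of a bag records the features and induced edges of its nodes, the matching of its positions with those of its parent, and its depth modulo three. There are $O_w(d^{w+1})$ such features. The features of two adjacent bags determine which is the parent.

Assign each original potential to the highest bag containing its arguments. The resulting bag potential depends only on the feature and label of the bag, and it is bounded by $(w+1)^2B$. On each tree edge, put the potential $-\Theta$ if the two bag labels disagree on a shared node, and zero otherwise. For $\Theta\ge(w+1)^2B$, this defines a Markov model on a tree with potentials bounded by $\Theta$.

Conditioned on having no disagreement, this model gives exactly the true law of the bag labels. A disagreement has probability at most

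$$
\delta=q^{(w+1)n}e^{2n(w+1)^2B-\Theta}.
$$

By Theorem 4.1, the tree model is learned to expected excess risk $\varepsilon$ from $M=\operatorname{poly}(n,d,\Theta,1/\varepsilon)$ examples. Since $\delta$ decays exponentially in $\Theta$, a polynomially large $\Theta$ gives $M\delta\le\varepsilon$. The runs on true examples and on tree-model examples can then be coupled to agree with probability at least $1-\varepsilon$. The true bag marginals are therefore learned with expected mean squared error $O(\varepsilon)$.

For statistical queries, choose $\Theta$ so that also $2\delta\le\tau/2$. An answer of tolerance $\tau/2$ for the true law is then a valid answer of tolerance $\tau$ for the tree model.

Finally, predict each node by marginalizing the prediction of its highest bag. Marginalizing multiplies squared error by at most $q^w$, and each bag serves at most $w+1$ nodes. The expected excess risk is thus $O_{q,w}(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎
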